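# The Limits of Repair in Incremental Record Linkage

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Incremental record linkage keeps a clustering up to date by reclustering a part of the data after each update. This paper asks how well this can work for correlation clustering when no reclustering step may increase the penalty. On similarity graphs of bounded degree, we determine the asymptotically best approximation ratio exactly. It is min{2, 1/δ} if a step may reopen clusters holding a δ fraction of the records, and 2 − δ if a step may move a δ fraction of the records. Thus, on these graphs, solving any half of the database optimally, as often as one likes, gives no better guarantee than solving neighborhoods of radius two. On general graphs with n records, the best ratio for steps that reopen k ≥ 2 clusters is Θ(1 + n/k²). We also show that the ITERATIVE algorithm of Gruenheid, Dong and Srivastava, which was claimed to be optimal, has worst-case ratio at least 3, and that a close variant has ratio at most 4.

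## 1. INTRODUCTION

Record linkage groups the records of a database by the entities they describe. Recomputing the groups after every update is expensive, so Gruenheid, Dong and Srivastava [9] proposed repairing the previous result. Their ITERATIVE algorithm optimally reclusters the clusters next to an update and spreads outward while something changes. Their GREEDY algorithm merges clusters, splits them, and moves records between them. In both, a step touches a limited part of the data and never makes the clustering worse.

For correlation clustering, [9, Corollary 3.16] states that ITERATIVE is optimal. This is not the case.

EXAMPLE 1.1. *Consider a path of records e₁, e₂, e₃, e₄ with similarities .9, 1, .9, and similarity 0 for all other pairs. The unique optimal clustering of the first three records is {e₁}, {e₂, e₃}. When e₄ is inserted, ITERATIVE reclusters e₂, e₃, e₄, finds nothing to change, and stops with penalty 1.8. The clustering {e₁, e₂}, {e₃, e₄} has penalty 1.2.*

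*The parts {e₁}, {e₂, e₃}, {e₄} also refute the separability claim in [9, Theorem 3.3]. Its proof considers a cluster that meets all three parts, but here two clusters each meet two parts.* □

The example raises two questions. How far from optimal can these algorithms drift? And how large must the repairs be before the drift stops? This paper makes three contributions. All of them concern correlation clustering and algorithms whose steps never increase the penalty.

- First, we find the exact asymptotic trade-off for large repairs on graphs of bounded degree. The best ratio is **min{2, 1/δ}** when a repair reopens clusters holding at most δn of the n records, and **2 − δ** when it moves at most δn records. The lower bounds allow unlimited computation and any number of repairs. On the hard inputs, the result has precision and recall zero against the optimal batch result.
- Second, we show that ITERATIVE has worst-case ratio **at least 3**, even with insertions only. For a variant that rechecks all clusters within distance r of every change, the ratio is between 3 and 4 for r = 1, asymptotically 2 for 2 ≤ r = o(log n), and 1 + o(1) for r = ω(log n).
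- Third, we show that the best ratio for repairs that reopen k ≥ 2 clusters is **Θ(1 + n/k²)**. In particular, GREEDY has ratio Ω(n), the same order as an algorithm that only merges [12].

Section 2 defines the model. Sections 3–5 prove the three contributions in turn. Section 6 discusses related work, and Section 7 concludes.

## 2. PROBLEM STATEMENT

This section defines repair algorithms and sets up the accounting used in the upper bounds.

### 2.1 Problem definition

Let V be a set of n records, where each pair has a similarity w ∈ [0, 1]. The *similarity graph* joins the pairs with w > 0. Two clusters are *adjacent* if an edge joins them. The *penalty* pen(𝒜) of a clustering 𝒜 charges 1 − w for each pair inside a cluster and w for each other pair. Its minimum is OPT, and the *ratio* of 𝒜 is pen(𝒜)/OPT.

The *gain* of a pair is g = 2w − 1, and gain(𝒜) is the sum of g over the pairs inside clusters. The sum pen(𝒜) + gain(𝒜) does not depend on 𝒜. For disjoint sets S and Z, we write w(S, Z) and g(S, Z) for sums over S × Z.

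As in [9], an *increment* is a set of `Insert`, `Delete` and `Change` operations. An inserted record starts as a singleton. A changed record gets new similarities and stays in its cluster.

DEFINITION 2.1 (REPAIR). *A* repair *replaces the current clustering 𝒜 by a clustering 𝒫 with pen(𝒫) ≤ pen(𝒜). A* window *is a union of clusters of 𝒜. The repair* opens *the window W if all clusters outside W remain clusters. It* moves *the set M if 𝒜 and 𝒫 induce the same partition of V ∖ M.*

*A* repair algorithm *starts from an optimal clustering and applies finitely many repairs after each increment.* □

A repair that opens W also moves W. Our lower bounds restrict only the size of each repair. The algorithm may read all the data, use randomness, and know the future updates. Our upper bounds likewise ignore running time.

We call an algorithm *eager* if, after the insertion of a single record, it first adds the record to the cluster that lowers the penalty most, provided some cluster lowers it. This placement is exempt from size limits.

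### 2.2 Background

A window is *solved* if 𝒜 restricts to an optimal clustering of it. A window inside a solved window is solved.

Fix an optimal clustering ℬ and a cluster K ∈ ℬ. Splitting off one record cannot help, so each record of K is adjacent to at least (|K| − 1)/2 others in K. Hence K induces a subgraph of diameter at most 2, and |K| ≤ 2Δ + 1 if the maximum degree is Δ.

The *atoms* of K are the nonempty sets a = K ∩ C with C ∈ 𝒜. We write Cₐ for the cluster containing a. For a union Z of atoms of K, define:

- X(Z), the total gain of the pairs lying in different atoms of Z;
- p(Z), the sum of g(a, Cₐ ∖ a) over the atoms a of Z;
- in(Z), the sum of 1 − w over the pairs in Z;
- out(Z) = w(Z, V ∖ K).

Since g ≤ w, we have p(Z) ≤ out(Z). If every single cluster is solved, then p(a) ≥ 0 for every atom. Counting pairs gives

$$\mathrm{OPT}=\sum_{K}\Big(\mathrm{in}(K)+\tfrac12\mathrm{out}(K)\Big),\qquad \mathrm{pen}(\mathcal A)-\mathrm{OPT}=\sum_K\Big(X(K)-\tfrac12p(K)\Big).\tag{1}$$

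To *extract* Z is to remove its records from their clusters and make Z a new cluster. This changes the gain by X(Z) − p(Z). Therefore

$$X(Z)\le p(Z)\quad\text{if } Z \text{ lies in a solved window.}\tag{2}$$

The next lemma is the local-search bound of Cohen-Addad et al. [5].

LEMMA 2.2. *If every K ∈ ℬ lies in a solved window, then pen(𝒜) ≤ 2·OPT.* □

PROOF. By (1) and (2), pen(𝒜) − OPT ≤ Σ p(K)/2 ≤ Σ out(K)/2 ≤ OPT. □

## 3. LARGE REPAIRS

We first describe the hard instances (Section 3.1). We then prove the lower bounds (Section 3.2) and match them (Section 3.3).

### 3.1 Two-attribute instances

Let H be a simple bipartite graph whose sides are *names* and *phones*. Each edge uv is a record with name u and phone v. Two records have similarity 1 if they share a name or a phone, and 0 otherwise. A *star* is a set of records with a common name or a common phone.

LEMMA 3.1. *Every clustering can be refined into stars without lowering its gain.* □

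PROOF. Let S be a largest star in a cluster C. If |S| = 1, then C contains no edge, and we split it into singletons. Otherwise, each record of C ∖ S is adjacent to at most one record of S, so its gain with S is at most 2 − |S| ≤ 0. Split off S and repeat. □

Now suppose that every name has degree t ≥ 3 and every phone has degree s > t. With n records, clustering by name has penalty n(s − 1)/2, and clustering by phone has penalty n(t − 1)/2.

Clustering by phone is the unique optimum. Indeed, the gain of a partition into stars is the sum over records of (size of its star − 1)/2. This is maximized only when every star has size s, and merging such stars strictly lowers the gain. So clustering by name has ratio (s − 1)/(t − 1) > s/t, and it links no pair that the optimum links.

A *prefix* consists of all records of some names, called *complete*, and possibly some records of one more name. We call the latter records *recent*. The next lemma says what any repair of the name clustering must look like.

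LEMMA 3.2. *Let 𝒜 cluster a prefix by name, and let 𝒫 ≠ 𝒜 result from a repair that moves M. Then there is a nonempty set F of non-recent records with*

$$\sum_{uv\in F}(x_u+y_v)\ \ge\ (2t-3)\,|F|,\tag{3}$$

*where xᵤ counts the records of F with name u, and yᵥ counts the records of F ∩ M with phone v. If the repair opens W, then F ⊆ W.* □

PROOF. Refine 𝒫 into a partition 𝒫′ by Lemma 3.1. Call a part a *phone star* if it has at least two records and a common phone. Every other part has a common name. Let F be the set of non-recent records in phone stars. No phone star lies inside a cluster of 𝒜, so F ⊆ W if the repair opens W.

Consider a phone star at v with j records of F. Its records have distinct names. So at most one of them is recent, and at most one lies outside M. Hence j ≤ yᵥ + 1, and the star's gain is at most j(j + 1)/2 ≤ j(yᵥ + 2)/2.

The remaining parts with a complete name u have total gain at most

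$$\binom{t-x_u}{2}=\binom t2-\frac{x_u(2t-1-x_u)}{2}.$$

The remaining parts made of recent records gain no more than the recent cluster of 𝒜. Adding these bounds,

$$0\le \mathrm{gain}(\mathcal P')-\mathrm{gain}(\mathcal A)\le\frac12\sum_{uv\in F}(x_u+y_v+3-2t),$$

which is (3).

Suppose F is empty. Then there are no phone stars, so 𝒫′ refines 𝒜. A proper refinement has lower gain, so 𝒫′ = 𝒜, and 𝒫 arises by merging name clusters. Of any two name clusters one is complete, and each record of the other has gain at most 2 − t < 0 with it. So gain(𝒫) < gain(𝒜), a contradiction. □

### 3.2 Lower bounds

When H is an expander, (3) can hold only for very large repairs.

THEOREM 3.3 (LOWER BOUNDS FOR LARGE REPAIRS). *Fix δ ∈ (0, 1) and consider either of two settings:*

*(a) each repair opens at most δn records, and ρ < min{2, 1/δ};*

*(b) each repair moves at most δn records, and ρ < 2 − δ.*

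*There is a constant Δ such that, for infinitely many n, there are a data set of n records and a sequence of n single `Change` operations with the following properties. All similarities are 0 or 1, and all degrees are at most Δ. Every repair algorithm ends with ratio greater than ρ and links no pair that the unique optimum links.*

*For eager algorithms, the same holds for n single `Insert` operations into an empty data set.* □

PROOF. Increasing ρ if necessary, assume that ρ = α/β > 1 for positive integers α and β.

*The instance.* For each prime q ≡ 1 (mod 4), there are infinitely many simple (q + 1)-regular graphs whose eigenvalues, other than the largest, have absolute value at most 2√q [11]. Take such a graph Γ, and put d = q + 1 and λ = 2/√d. We choose d large in terms of δ and ρ.

The names are V(Γ) × [α] and the phones are V(Γ) × [β]. A name and a phone form a record when their first coordinates are adjacent in Γ. Thus t = βd and s = αd = ρt, and the similarity graph has degree Δ = s + t − 2.

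Let E denote the average over all n records. For a function ξ of the name and a function η of the phone,

$$\mathbb E[\xi\eta]\le \mathbb E[\xi]\,\mathbb E[\eta]+\lambda\sqrt{\mathbb E[\xi^2]\,\mathbb E[\eta^2]}.\tag{4}$$

To see this, average both functions over the second coordinate and apply the eigenvalue bound to their components orthogonal to the constants. The averaging does not increase second moments.

*No repair changes the name clustering of a prefix.* Suppose one does. Take F from Lemma 3.2, with M = W in setting (a). Put f = |F|/n, ξ(u) = xᵤ/t and η(v) = yᵥ/s. Both functions take values in [0, 1], and E[ξ] = f and E[η] ≤ min{f, δ}. Write E_F for the average over F. Then (3) says

$$\mathbb E_F[\xi+\rho\eta]\ge 2-3/t.\tag{5}$$

Since ξ + η ≤ 1 + ξη, inequality (4) gives

$$\mathbb E_F[\xi+\eta]\le 1+\mathbb E[\xi\eta]/f\le 1+\min\{f,\delta\}+\lambda .$$

Hence

$$\mathbb E_F[\xi+\rho\eta]\le 1+\min\{f,\delta\}+\lambda+(\rho-1)\,\mathbb E_F[\eta].\tag{6}$$

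In setting (b), the right side of (6) is at most ρ + δ + λ.

In setting (a), it is at most ρ + 2λ if f ≤ λ. If f > λ, let χ be the indicator of the complete names whose clusters lie in W. Then E[χ] ≤ δ, and χ = 1 on F. By (4),

$$\mathbb E_F[\eta]\le \mathbb E[\chi\eta]/f\le\delta+\lambda/\sqrt f\le\delta+\sqrt\lambda .$$

So the right side of (6) is at most 1 + ρδ + 2√λ.

We have ρ + δ < 2 in (b), and both ρ < 2 and 1 + ρδ < 2 in (a). For large d, every case contradicts (5).

*The updates.* Start with all n records present but all phones missing, so that only equal names give similarity 1. The name clustering is the unique optimum, with penalty 0. Each `Change` fills in one phone. At every intermediate time, the name clustering has the same gain as in the final graph, and no clustering has more gain than in the final graph. So no repair ever changes it.

For insertions, present the records name by name. A new record has negative gain with every complete cluster, and positive gain with the earlier records of its own name, if there are any. The eager placement therefore produces the name clustering of the current prefix, and no repair changes it.

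In both cases the algorithm ends with the name clustering, whose ratio exceeds s/t = ρ. □

### 3.3 Matching upper bounds

THEOREM 3.4 (UPPER BOUNDS FOR LARGE REPAIRS). *Fix δ ∈ (0, 1) and Δ, and suppose that all degrees stay at most Δ. After each increment, repeatedly apply a best allowed repair until none lowers the penalty. When there are n records, the resulting ratio is at most min{2, 1/δ} + o(1) if repairs may open δn records, and at most 2 − δ + o(1) if they may move δn records. Here o(1) tends to 0 as n grows.* □

PROOF. Let 𝒜 be the result. Let X = Σ X(K) be the gain of the pairs linked by ℬ but not by 𝒜. Let Y = Σ p(K)/2 be the gain of the pairs linked by 𝒜 but not by ℬ. By (1), pen(𝒜) = OPT + X − Y and Y ≤ OPT. Fix θ ∈ (0, δ).

*Opening.* Every cluster of 𝒜 comes from an optimal clustering of some window, possibly followed by deletions. So it has at most 2Δ + 1 records. The clusters meeting any K ∈ ℬ therefore hold at most (2Δ + 1)² records. For large n they form a solved window, and Lemma 2.2 gives ratio 2.

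For the other bound, put each cluster of 𝒜 into W independently with probability θ, and recluster W by the restriction of ℬ. The expected increase in gain is θ²X − θY. The increase is at most 0 when |W| ≤ δn, and it is always at most pen(𝒜). By Chebyshev's inequality, |W| > δn has probability at most

$$\pi=\frac{2\Delta+1}{(\delta-\theta)^2\,n}.$$

Thus θ²X − θY ≤ π·pen(𝒜), which gives (1 − π/θ²)·pen(𝒜) ≤ OPT/θ.

*Moving.* Extract each cluster of ℬ independently with probability θ. The expected increase in gain is θX − (2θ − θ²)Y. More than δn records are extracted with probability at most π. As before, this gives (1 − π/θ)·pen(𝒜) ≤ (2 − θ)·OPT.

Taking θ = δ − n^(−1/3) completes both cases. □

## 4. ITERATIVE SOLUTION

This section studies repairs that follow the similarity graph. On an insertion, ITERATIVE optimally reclusters the new records together with their adjacent clusters. It then does the same around each newly formed cluster, skipping subgraphs that it has queued before.

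We define a variant, RADIUS(r), that uses a general radius, skips nothing, and treats all three operations alike. It proceeds as follows.

1. Mark every cluster that contains or has lost an updated record.
2. Take a marked cluster C, and let W consist of the clusters within r adjacency steps of C.
3. If W is solved, unmark C. Otherwise, recluster W optimally and mark the new clusters.
4. Repeat Steps 2–3 until no cluster is marked.

Each reclustering strictly lowers the penalty, so the procedure terminates.

### 4.1 Lower bound for radius one

THEOREM 4.1 (LOWER BOUND FOR ITERATIVE). *For every ε > 0, there is a sequence of insertion-only increments, starting from an empty data set, on which ITERATIVE and RADIUS(1) end with ratio at least 3 − ε. This holds however ties are broken.* □

PROOF. *The instance.* Take a connected triangle-free cubic graph on N vertices, such as a large prism, and a spanning tree with root o. List the non-tree edges first, and then the tree edges by decreasing depth. The last edge at each vertex x ≠ o is then its parent edge.

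Fix m ≥ 3. For each edge xy, create a set C_xy of 2m records with pairwise similarity 1. Divide it into a *block* of m records at x and a block of m records at y. For each x ≠ o, add a set Iₓ of m records. Among the four sets consisting of Iₓ and the three blocks at x, records in different sets have similarity 1 − 1/m. Their gain is κ = 1 − 2/m. All other similarities are 0, including those inside Iₓ.

Insert the sets C_xy in the listed order, one set per increment. Then insert the records of the sets Iₓ one at a time. Let 𝒜 consist of the sets C_xy and of singletons. We show that on each increment together with its adjacent clusters, 𝒜 is the unique optimum. The same then holds on every smaller union of these clusters, so by induction both algorithms maintain 𝒜.

An optimal clustering of such a window never splits a block. If it separated two records of a block, consider moving either one to the cluster of the other. The two changes in gain sum to 2, so one of the moves would be an improvement. We therefore keep blocks whole and ignore the gain inside them.

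*Inserting C_xy.* An edge is the parent edge of at most one vertex. So, up to exchanging x and y, the window contains C_xy, at most two other clusters at x, and at most one other cluster at y. It suffices to treat the largest case.

Since the cubic graph is triangle-free, the eight blocks form a triangle b₀b₁b₂, two pendant edges b₁b₁′ and b₂b₂′, and a path b₀c₀c₁c₁′. The clustering 𝒜 is the perfect matching b₁b₁′, b₂b₂′, b₀c₀, c₁c₁′, with gain 4m².

First replace κ by 1. The graph of blocks is the line graph of a tree, so by Lemma 3.1 some partition into cliques maximizes the gain. Such a partition is either a matching, or the triangle with at most one further edge. Its gain is at most 4m².

Now restore κ < 1. A clustering that links a pair of gain κ has gain less than 4m². A clustering that links no such pair reaches 4m² only if it equals 𝒜.

*Inserting e ∈ Iₓ.* The window consists of e and six blocks, which form a triangle with three pendant edges. By the same argument, the blocks gain at most 3m² even with κ replaced by 1, and 𝒜 is their unique optimum for κ < 1.

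Suppose e is clustered with j triangle blocks and j′ other blocks, where j + j′ > 0. Then e contributes m(κj − j′). There are three cases.

- If j ≥ 2, the total gain is at most 3m² − (1 − κ)m²·j(j − 1)/2 + mκj = 3m² − mj(j − 1 − κ) < 3m².
- If j ≤ 1 and j′ ≥ 1, the contribution of e is negative.
- If j = 1 and j′ = 0, the other five blocks gain at most 2m². The total is at most 2m² + m < 3m².

So e stays a singleton, and nothing changes.

*The ratio.* We have pen(𝒜) = 6(N − 1)m(m − 1). For comparison, cluster Iₓ with the three blocks at x for each x ≠ o, and keep the blocks at o separate. This has penalty

$$(N-1)\Big(\binom m2+6m\Big)+\frac{3N}{2}m^2 .$$

The quotient tends to 3 as N and m grow. □

### 4.2 Guarantees for each radius

LEMMA 4.2. *When RADIUS(r) stops, its clusters can be ordered so that the following holds for every cluster C. The window formed by C and the clusters reachable from C in at most r steps through earlier clusters is solved.* □

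PROOF. Order the clusters by the time at which they were last unmarked, putting those never marked first. The clusters never marked are an unchanged part of the initial optimum. For any other C, neither C, nor the earlier clusters, nor the similarities among their records have changed since C was last unmarked. So the stated window lies inside the one that was found solved at that time. □

For r ≥ 1, it follows that every window of at most two clusters is solved. For two nonadjacent clusters, this is because each is solved and all pairs between them have negative gain. The next lemma uses this property to control atoms that a window misses.

LEMMA 4.3. *Suppose that every window of at most two clusters is solved. Let S and Z ≠ ∅ be disjoint unions of atoms of K ∈ ℬ. Then*

$$g(S,Z)\le p(S)+\frac{|S|}{|Z|}\,\Lambda,\qquad\text{where }\ \Lambda=2X(Z)-p(Z)+4\,\mathrm{in}(Z)+2\,\mathrm{out}(Z)\ge0 .\ \ \square$$

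PROOF. Let b be an atom of Z. Moving an atom a of S into C_b does not help, so g(a, C_b) ≤ p(a). Summing over a and using |g| ≤ 1 for each pair,

$$g(S,Z)\le p(S)+|S|\big(|Z\setminus b|+|C_b\setminus b|\big).$$

Average this over b with weights |b|/|Z|. Each pair satisfies 1 = g + 2(1 − w) and 1 = 2w − g. Hence

$$\sum_b|b|\,|Z\setminus b|\le 2X(Z)+4\,\mathrm{in}(Z),\qquad \sum_b|b|\,|C_b\setminus b|\le 2\,\mathrm{out}(Z)-p(Z).$$

The right sides are nonnegative and sum to Λ. □

THEOREM 4.4 (RATIO OF RADIUS(r)). *Under arbitrary increments, the worst-case ratio of RADIUS(r) on n records is:*

*(a) at most 4 for r = 1;*

*(b) at most 2 for r ≥ 2, and not bounded by any constant below 2 if r = o(log n);*

*(c) 1 + O((log n)/r) for r = ω(log n).* □

PROOF. (a) Fix K ∈ ℬ. List its atoms a₁, …, a_q from the latest cluster to the earliest, and put Kⱼ = aⱼ ∪ … ∪ a_q. Let Sⱼ be the union of the atoms after aⱼ whose clusters are not adjacent to the cluster of aⱼ. Put Zⱼ = Kⱼ ∖ Sⱼ. Let i be the first index with |Sᵢ| ≤ |Zᵢ|/4. It exists because S_q is empty.

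For j < i, all pairs between aⱼ and Sⱼ have similarity 0, and |Zⱼ| < 4|Sⱼ|. So

$$g(a_j,K_{j+1})\le|a_j|\big(|Z_j|-|S_j|\big)\le3|a_j||S_j|\le3\big(\mathrm{in}(K_j)-\mathrm{in}(K_{j+1})\big).$$

Summing over j < i,

$$X(K)-X(K_i)\le3\big(\mathrm{in}(K)-\mathrm{in}(K_i)\big).\tag{7}$$

Now write S = Sᵢ and Z = Zᵢ. Lemma 4.2 and (2) give X(Z) ≤ p(Z) ≤ out(Z), so Λ ≤ 3·out(Z) + 4·in(Z). By Lemma 4.3,

$$g(S,Z)\le p(S)+\tfrac34\,\mathrm{out}(Z)+\mathrm{in}(Z).$$

Let D be the sum of 1 − w over S × Z. Then X(S) ≤ |S|²/2 ≤ |S||Z|/8 = (g(S, Z) + 2D)/8. Since X(Kᵢ) = X(Z) + g(S, Z) + X(S), we obtain

$$\begin{aligned}X(K_i)-\tfrac12p(K_i)&\le\tfrac12p(Z)+\tfrac58p(S)+\tfrac{27}{32}\mathrm{out}(Z)+\tfrac98\mathrm{in}(Z)+\tfrac14D\\&\le\tfrac32\,\mathrm{out}(K)+3\,\mathrm{in}(K_i).\end{aligned}$$

Add (7) and use p(K) ≥ p(Kᵢ). This gives X(K) − p(K)/2 ≤ 3(in(K) + out(K)/2). By (1), pen(𝒜) ≤ 4·OPT.

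(b) Each K ∈ ℬ has diameter at most 2. So the latest cluster meeting K reaches all other clusters meeting K in two steps through earlier clusters. Lemmas 4.2 and 2.2 give the upper bound.

For the lower bound, use the `Change` sequence of Theorem 3.3(a) with δ = 1/2. In the name clustering, a window of radius r has at most t(ts)ʳ records. If r = o(log n), this is at most n/2 for large n.

(c) We use region growing [7]. Put h = ⌊r/2⌋ and γ = (n + 1)^(1/h) − 1 = O((log n)/r). Let T ≤ pen(𝒜) be the total similarity between different clusters. Define the *volume* of a set of clusters as T/n plus the total similarity between its clusters.

Grow a ball in the adjacency graph of the clusters until the similarity leaving it is at most γ times its volume. This happens at a radius below h. Otherwise, the volume at radius h would exceed (1 + γ)ʰ·T/n = T + T/n, which is impossible. Remove the ball and repeat on the remaining clusters.

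The volumes sum to at most 2T, so the similarity between different balls is at most 2γT. Each ball induces a graph of diameter at most r. Applying Lemma 4.2 to its latest cluster shows that it is solved. Comparing 𝒜 with ℬ inside each ball gives pen(𝒜) ≤ OPT + 2γ·pen(𝒜). □

## 5. GREEDY SOLUTION

Each elementary step of GREEDY merges two clusters, splits off a record, or moves a record between two clusters. No step increases the penalty. So GREEDY is a repair algorithm that opens at most two clusters at a time. We now determine what can be achieved by opening k clusters.

THEOREM 5.1 (LOWER BOUND FOR k CLUSTERS). *Let k ≥ 2, and let n > (k + 4)² be a multiple of k + 4. There is a sequence of `Change` operations on n records on which every repair algorithm that opens at most k clusters per repair ends with ratio at least n/(k + 4)². For eager algorithms, n insertions suffice. GREEDY, for which k = 2, has ratio at least n/36 on both sequences.* □

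PROOF. Let H be the complete bipartite graph with t = k + 4 phones and s = n/t names. If a repair opens at most k name clusters, the set F of Lemma 3.2 has xᵤ ≤ t and yᵥ ≤ k. Then xᵤ + yᵥ ≤ 2t − 4, contradicting (3). The two update sequences in the proof of Theorem 3.3 therefore end with the name clustering, whose ratio is at least s/t.

GREEDY behaves eagerly on this insertion sequence. Every elementary step involving a complete cluster increases the penalty. When GREEDY examines the new record or the cluster of its name, it tries merging first, and that merge succeeds. □

THEOREM 5.2 (UPPER BOUND FOR k CLUSTERS). *Let k ≥ 2. If every window of at most k clusters is solved, then pen(𝒜) ≤ (19 + 16n/k²)·OPT.* □

PROOF. Fix K ∈ ℬ. Call an atom *heavy* if its cluster has more than (k + 3)/4 records, and *light* otherwise. Let Z be the union of the heavy atoms and the k largest light atoms, taking all light atoms if there are fewer than k. Put S = K ∖ Z and σ = |S|.

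*Bounding X(Z).* The set Z has q ≤ k + 4n/(k + 3) atoms. If q ≤ k, then X(Z) ≤ p(Z) by (2). Otherwise, averaging (2) over all choices of k atoms gives X(Z) ≤ p(Z)·(q − 1)/(k − 1). Since (k − 1)(k + 3) ≥ k², in both cases

$$X(Z)\le(1+4n/k^2)\,\mathrm{out}(K).$$

*Bounding σ.* We show that σ² ≤ 16·in(K). Assume σ > 0. Sort the light atoms by decreasing size and deal them cyclically into k groups. The smallest group receives the atoms in positions k, 2k, and so on. Each of these is at least as large as each of the next k atoms, so every group has at least σ/k records.

Choose one record from each group, uniformly and independently. Let D be the sum of 1 − w over the pairs of chosen records. These records lie in k different clusters, and removing any one from its cluster loses gain at most (k − 1)/4. Extracting them does not help, so

$$\binom k2-2D\le\frac{k(k-1)}4 .$$

Thus D ≥ k(k − 1)/8 for every choice. Each pair of K is chosen with probability at most (k/σ)², so the expectation of D is at most (k/σ)²·in(K). Hence σ² ≤ 8k·in(K)/(k − 1) ≤ 16·in(K).

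*Combining the bounds.* Lemma 4.3 and the trivial bound g(S, Z) ≤ σ|Z| give

$$g(S,Z)\le p(S)+\sigma\min\{|Z|,\Lambda/|Z|\}\le p(S)+\sigma\sqrt\Lambda\le p(S)+\tfrac12\sigma^2+\tfrac12\Lambda .$$

Together with X(S) ≤ σ²/2, this yields

$$X(K)\le2X(Z)+\sigma^2+2\,\mathrm{in}(K)+\mathrm{out}(K)\le18\,\mathrm{in}(K)+(3+8n/k^2)\,\mathrm{out}(K).$$

The right side is at most (18 + 16n/k²)(in(K) + out(K)/2). Since p(K) ≥ 0, the claim follows from (1). □

An algorithm meets the hypothesis of Theorem 5.2 by improving windows of at most k clusters for as long as it can. So the best ratio on at most n records is Θ(1 + n/k²). In particular, a constant ratio requires opening Ω(√n) clusters at once.

## 6. RELATED WORK

Correlation clustering was introduced in [2], and the incremental setting studied here is that of [9], whose experiments our worst-case bounds do not contradict. Mathieu, Sankur and Schudy [12] proved that the best ratio is Θ(n) when records arrive online and clusters may only be merged. Theorem 5.1 extends the linear lower bound to eager algorithms with arbitrary repairs of a constant number of clusters.

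The closest work is that of Cohen-Addad et al. [5]. They proved that a clustering has ratio at most 2 if no single extraction improves it, and they went below 2 by reweighting the objective between local searches. Theorem 3.3 shows that, with the objective fixed, the factor 2 survives optimal reclustering of any window containing half the records. We know of no earlier lower bound for correlation clustering against steps of this size. The parameterized complexity of finding an improving move of a given size was studied in [8]. For set packing, Sviridenko and Ward [13] proved locality gaps against swaps of linear size.

We borrow three further ideas. Cao et al. [4] used line graphs, and the reduction of clusters to stars, to obtain an integrality gap of 4/3 for the cluster LP. The fact that optimal clusterings keep identical records together is the critical-clique lemma of [10]. Region growing in the form used for Theorem 4.4(c) is from [7].

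For 0/1 similarities, recent preprints give polynomial-time batch algorithms with ratio 1.3865 + ε [6] and with expected ratio just below 4/3 [1]. Cao et al. [3] maintain ratio 1.485 under edge updates with a randomized algorithm that periodically rebuilds the clustering. Their rebuilds have no size limit, so our bounds do not apply to them. By Theorem 3.3, a repair algorithm cannot match the ratio 4/3 unless single repairs may open essentially three quarters of the records and move two thirds of them.

## 7. CONCLUSION

This paper determines how the quality of incremental correlation clustering depends on the size of penalty-nonincreasing repairs. Opening a constant number of clusters allows a linear loss, and windows of radius two bring the ratio down to 2. On graphs of bounded degree, this cannot be improved until a repair may open more than half of the database.

Two questions remain open. The exact ratio of RADIUS(1) lies between 3 and 4. Also, the upper bound of 4 is proved for RADIUS(1) only, and we do not know whether it holds under insertions for ITERATIVE with its original skipping rule.
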